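\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ua}{\mathcal{U}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\qs}{\boldsymbol{\pi}}
\newcommand{\Eb}{\overline{E}_1}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\sg}{\mathrm{sg}}

\title{Sharp Stability Estimates for Random Walks\\ with Absorbing Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a random walk conditioned to stay in $\{1,\ldots,d\}$ forgets its initial law.
For nearest neighbour steps, Del Moral and Jasra bounded the total variation distance to
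quasi-stationarity by a multiple of $d^{5/2}\Eb^{\,n}$, where $\Eb$ is the ratio of the two largest
eigenvalues. For every symmetric unimodal step law, with no moment or scaling assumption, we prove the bound
$C\sqrt{1+n(1-\lambda)}\,\lambda^n$, where $\lambda=\max(\Eb,4/5)$ and $C$ is an absolute constant.
The square root cannot be replaced by a smaller power, but it can be removed for log-concave steps.
For the lazy nearest neighbour walk we find, for every $d$, the best constants for the Doob process,
for the conditioned kernel and for the Hilbert metric. They tend to $16/(3\pi)$, $2$ and $4$.
\end{abstract}

\section{Introduction}

A random walk which is killed on leaving a finite interval dies almost surely, but in the aperiodic case its law
given survival converges to a quasi-stationary distribution. These conditional laws form a normalized
Feynman-Kac semigroup. The speed at which this semigroup forgets its initial condition tells us when the
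quasi-stationary approximation can be used. It also controls the long time error of the associated particle
samplers~\cite{dg}.

General criteria for exponential forgetting are given in~\cite{cv,tough}. For a reversible chain the exact
rate is a ratio of eigenvalues, and the difficulty lies in the prefactor. Diaconis and Miclo~\cite{dm} bound it
by means of the Doob transform and the ratio of the extreme values of the ground state. For the nearest neighbour
walk on $\{1,\ldots,d\}$, the main theorem of Del Moral and Jasra~\cite[Theorem 3.2]{dj} gives prefactors of
order $d^{3/2}$ for the Doob process, $d^{5/2}$ for the distance to quasi-stationarity, and $d^{7/2}$ for the
Lipschitz constant of the semigroup. These estimates become informative after about $d^2\log d$ steps.

The closest later work is that of Diaconis, Houston-Edwards and Saloff-Coste~\cite{dhs}. They treat walks moving
along the edges of a graph and killed outside an inner-uniform domain. They remove the logarithm, with bounds of
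the form $Ce^{-cn/d^2}$ whose constants depend on the geometry and the ellipticity of the walk. Thus the order
$d^2$ of the forgetting time of the lazy nearest neighbour walk is known. For processes with long jumps, spectral
gaps of killed stable processes are estimated in~\cite{bk,dk,kaleta}, and those of long-range walks without killing
in~\cite{jara}. Exit times and survival probabilities of unimodal L\'evy processes are studied in~\cite{bgr2}.
We know of no earlier estimate that has the exact spectral rate and is uniform over all symmetric unimodal
step laws, nor of a determination of the best constants in the model of~\cite{dj}.

This article provides both. Theorem~\ref{th-main} extends the three estimates of~\cite{dj} to all symmetric unimodal
step laws. The powers of $d$ become $1$, $1$ and $d$, and the constants are absolute. In this generality
an extra factor appears, at most the square root of the number of elapsed relaxation times. Theorem~\ref{th-half}
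shows that the exponent $1/2$ is optimal. The factor is bounded for log-concave steps, and for each fixed step law
of our class in a stable domain of attraction. Theorem~\ref{th-nn} returns to nearest neighbour steps and gives
exact constants.

The obstacle in the general case is that the walk may still be concentrated on very few sites after a relaxation
time, so that the usual passage from $\LL_2$ to $\LL_\infty$ costs a power of $d$. We cut the step law
horizontally into a flat part and a peak. The flat part produces Lipschitz functions, and the mass which the peak
fails to spread is controlled by the second eigenvalue. Splitting a kernel into a contracting part and a smoothing
part is a classical idea, going back to Doeblin and Fortet. We also borrow the comparison between a unimodal
characteristic exponent and Pruitt's function from~\cite{bgr1,bgr2}, and the use of a Poincar\'e inequality weighted
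by a unimodal ground state from~\cite{dk}. The exact constants rest on total positivity~\cite{karlin} and on
Birkhoff's contraction formula~\cite{birkhoff}.

Section~\ref{sec-not} fixes the notation, and section~\ref{sec-models} presents the models and the results.
Theorem~\ref{th-main} is proved in section~\ref{sec-fk}, and the two sharpness theorems in section~\ref{sec-sharp}.
Two elementary computations are left to the appendix.

\section{Notation}\label{sec-not}

Throughout, $d\geq2$, $S=\{1,\ldots,d\}$, $\alpha=\pi/(d+1)$, and $u$ is the uniform probability on $S$.
Functions on $S$ are extended by zero to $\ZZ$. We write $\|f\|=\max|f|$ and $\|f\|_2=u(f^2)^{1/2}$, while
$|f|_p$ is the norm of $\ell^p(\ZZ)$. A function on $S$ is called symmetric or antisymmetric according to its
behaviour under $x\mapsto d+1-x$, and we set $\sg(x)=\mathrm{sign}(d+1-2x)$. For probability measures $\mu,\mu'$,
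a Markov matrix $M$ and a positive function $f$ on $S$ we put
$$
\|\mu-\mu'\|_{\tv}=\tfrac12|\mu-\mu'|_1,\quad
\beta(M)=\max_{x,y}\|\delta_xM-\delta_yM\|_{\tv},\quad
\rho(f)=\frac{\max_S f}{\min_S f},\quad
\Psi_f(\mu)=\frac{f\mu}{\mu(f)}.
$$
The Hilbert distance between positive probability measures is $\Ha(\mu,\mu')=\log\rho(\mu/\mu')$.

Let $\Ua$ be the set of even summable functions $r:\ZZ\to[0,\infty)$ with $r(0)\geq r(1)\geq\cdots$. These are the
nonnegative combinations of the indicators $1_{[-j,j]}$. The convolution of the indicators of two intervals is a
symmetric trapezoid, so $\Ua$ is stable under convolution. For $r\in\Ua$ we have $r(z)\leq|r|_1/(2|z|+1)$, and we set
$$
\widehat r(\xi)=\sum_z r(z)\cos(z\xi),\qquad \psi_r(\xi)=|r|_1-\widehat r(\xi),\qquad
\gamma_r=d^{-2}\sum_z z^2r(z).
$$
The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line.

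\section{Description of the models and results}\label{sec-models}

\subsection{Absorbed walks on an interval}

Let $X_n$ be a random walk on $\ZZ$ whose step law $k$ is even, with $k(1)>0$, and let $T$ be its exit time from $S$.
The matrix $Q(x,y)=k(y-x)$, $x,y\in S$, has eigenvalues $E_0>E_1\geq\cdots\geq E_{d-1}$ and
$\LL_2(u)$-orthonormal eigenfunctions $\varphi_i$. The ground state $\varphi_0$ is positive and symmetric.
We set $\Eb=E_1/E_0$. If $X_0$ has law $\eta_0$ on $S$, then
$$
\eta_n:=\mathrm{Law}(X_n\mid T>n)=\Psi_{Q^n(1)}(\eta_0)P_n
\quad\mbox{with}\quad P_n(x,y):=\frac{Q^n(x,y)}{Q^n(1)(x)}.
$$
The quasi-stationary distribution, the Doob transition and its invariant law are
$$
\qs=\Psi_{\varphi_0}(u),\qquad M_\varphi(x,y)=\frac{Q(x,y)\varphi_0(y)}{E_0\,\varphi_0(x)},\qquad
\qs_\varphi=\Psi_{\varphi_0^2}(u).
$$
Let $\eta_n'$ be the flow started from another law $\eta_0'$. The two Lipschitz constants of the semigroup are
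$$
L_n=\sup_{\eta_0\neq\eta_0'}\frac{\|\eta_n-\eta_n'\|_{\tv}}{\|\eta_0-\eta_0'\|_{\tv}}
\quad\mbox{and}\quad
\tau_n=\sup_{\eta_0\neq\eta_0'}\frac{\Ha(\eta_n,\eta_n')}{\Ha(\eta_0,\eta_0')},
$$
the second supremum being over positive measures. We have
\begin{equation}\label{basic}
\tfrac12\beta(P_n)\leq\sup_{\eta_0}\|\eta_n-\qs\|_{\tv}\leq\beta(P_n)
\quad\mbox{and}\quad L_n\leq\rho(Q^n(1))\,\beta(P_n).
\end{equation}
Indeed, $\eta_n$ and $\qs$ are mixtures of the rows of $P_n$. Moreover, if $\mu(f)\geq\mu'(f)$ then
$(\Psi_f(\mu)-\Psi_f(\mu'))_+\leq f(\mu-\mu')_+/\mu(f)$, so $\Psi_f$ is $\rho(f)$-Lipschitz.
Since $M_\varphi^n$ contracts the oscillation of $\varphi_i/\varphi_0$ by exactly $|E_i/E_0|^n$, we also have
\begin{equation}\label{rate}
\beta(M_\varphi^n)\geq\max_{i\geq1}|E_i/E_0|^n.
\end{equation}

The model of~\cite{dj} corresponds to
\begin{equation}\label{nn}
k(\pm1)=\frac1{2+\theta},\qquad k(0)=\frac{\theta}{2+\theta},\qquad\theta\geq0.
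\end{equation}
With $s_j(d)=\sqrt{(d+1)/2}\,(\sin\alpha)^{-j}$, the total variation estimates of~\cite[Theorem 3.2]{dj} read
\begin{equation}\label{old}
\beta(M_\varphi^n)\leq s_1(d)\,\Eb^{\,n},\qquad
\|\eta_n-\qs\|_{\tv}\leq s_2(d)\,\Eb^{\,n},\qquad
L_n\leq\frac{2+\theta}{1+\theta}\,s_3(d)\,\Eb^{\,n}.
\end{equation}
The remaining assertion of that theorem is the spectral bound in $\LL_2(\qs_\varphi)$, which has no prefactor.

\subsection{Symmetric unimodal steps}\label{sec-uni}

Assume that $k\in\Ua$. A jump of length at least $d$ always kills the walk. Conditioning $k$ on $\{|z|<d\}$ therefore
multiplies $Q$ by a constant and leaves $\Eb$, $\eta_n$, $P_n$ and $M_\varphi$ unchanged. Call $k_d$ the conditioned
law, and set
$$
\gamma=\gamma_{k_d},\qquad n_0=\lceil1/\gamma\rceil,\qquad A=d\;k_d^{*2n_0}(0),\qquad
\omega_n=\sqrt{1+\min(n\gamma,A)}.
$$
The following is our main result.

\begin{theorem}\label{th-main}
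There are absolute constants $c,C$ such that, for every step law $k\in\Ua$ with $k(1)>0$ and every $d\geq2$,
\begin{equation}\label{gap}
c\,\gamma\leq1-\Eb\leq20\,\gamma.
\end{equation}
Moreover, with $\lambda=\max(\Eb,4/5)$, for all $n\geq0$ and all $\eta_0$,
\begin{equation}\label{main}
\beta(M_\varphi^n)\leq C\omega_n\lambda^n,\qquad
\|\eta_n-\qs\|_{\tv}\leq\beta(P_n)\leq C\omega_n\lambda^n,\qquad
L_n\leq C\,d\,\omega_n\lambda^n.
\end{equation}
\end{theorem}

The proof occupies section~\ref{sec-fk}. By (\ref{gap}) we have $\omega_n\leq C\sqrt{1+n(1-\lambda)}$, and
$\lambda=\Eb$ as soon as $\gamma\leq1/100$. For a fixed $k$ this holds for all large $d$, since $\gamma\to0$ by
dominated convergence. We also obtain $\sum_n\beta(P_n)^2\leq C/\gamma$. This series drives the particle variance
estimates of~\cite{dj}, where it is bounded by a quantity of order $\gamma^{-1}\log d$.

For the usual step laws the factor $\omega_n$ is bounded.

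\begin{prop}\label{prop-A}
If $k$ is log-concave, then $A\leq C$. Let $V(\ell)=\sum_{|z|<\ell}z^2k(z)$. If there are $K_0<\infty$ and
$\delta\in(0,2]$ such that $V(d)\leq K_0(d/\ell)^{2-\delta}V(\ell)$ for $2\leq\ell\leq d$, then $A$ is bounded
by a function of $(K_0,\delta)$.
\end{prop}

The proof is in the appendix. If $k$ is in the domain of attraction of a Gaussian or stable law, then $V$ is regularly
varying with index less than $2$, and the second condition holds uniformly in $d$ by Potter's bounds.
Over the whole class, however, the square root is needed.

\begin{theorem}\label{th-half}
For every $p<1/2$, the ratio
$$
\frac{\min\{\beta(M_\varphi^n),\beta(P_n)\}}{(1+n\gamma)^p\,\lambda^n}
$$
is unbounded over the triples $(k,d,n)$ of theorem~\ref{th-main}.
\end{theorem}

The examples are built in section~\ref{sec-hilbert}.

\subsection{Nearest neighbour steps}

For the model (\ref{nn}) we can be fully explicit. Put $\lambda_\theta=\max_{i\geq1}|E_i|/E_0$ and
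$$
b_1=2\cos\alpha\;u(\varphi_0|\varphi_1|),\qquad
b_2=\begin{cases}2\cos\alpha&\mbox{for even }d,\\[2pt]
4\cos^2\alpha/(1+\cos\alpha)&\mbox{for odd }d,\end{cases}\qquad
b_3=4\cos^2\alpha.
$$
Then $b_1,b_2<2$ and $b_3<4$. As $d\to\infty$, $(b_1,b_2,b_3)\to(16/(3\pi),2,4)$.

\begin{theorem}\label{th-nn}
Let $k$ be given by (\ref{nn}). For all $\theta\geq0$, $d\geq2$ and $n\geq0$,
\begin{equation}\label{nn-all}
\beta(M_\varphi^n)\leq4\lambda_\theta^n,\qquad\|\eta_n-\qs\|_{\tv}\leq4\lambda_\theta^n,\qquad
L_n\leq4(d+1)\lambda_\theta^n.
\end{equation}
If the walk is lazy, that is $\theta\geq2$, then
\begin{equation}\label{nn-sharp}
\sup_{n\geq0}\frac{\beta(M_\varphi^n)}{\Eb^{\,n}}=b_1,\qquad
\sup_{n\geq0}\frac{\beta(P_n)}{\Eb^{\,n}}=b_2,\qquad
\sup_{n\geq0}\frac{\tau_n}{\Eb^{\,n}}=b_3,
\end{equation}
and
\begin{equation}\label{nn-lip}
\frac{b_2}{2\pi}\,(d+1)\leq\sup_{n\geq0}\frac{L_n}{\Eb^{\,n}}\leq\frac{b_2}{2}\,(d+1).
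\end{equation}
\end{theorem}

This is proved in section~\ref{sec-nn}. For lazy walks the three prefactors in (\ref{old}) can thus be replaced by
$2$, $2$ and $d+1$. By (\ref{nn-lip}), the factor $d$ in (\ref{main}) cannot be improved. We do not identify the best
constants for $\|\eta_n-\qs\|_{\tv}$ and $L_n$: by (\ref{basic}) and (\ref{nn-lip}) they are located within factors
$2$ and $\pi$.

We have $\lambda_\theta=\Eb$ exactly when $\theta\geq\cos\alpha-\cos2\alpha$. Below this threshold the walk is
periodic or nearly so, and (\ref{rate}) shows that the rate in (\ref{old}) has to be read as $\lambda_\theta$.

\section{Feynman-Kac semigroups with unimodal steps}\label{sec-fk}

In this section $k\in\Ua$ and, without loss of generality, $k=k_d$. In particular $0<\gamma<1$.

\subsection{Spectral estimates}

The first lemma is a lattice form of an estimate from~\cite{bgr1,bgr2}. It is proved in the appendix.

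\begin{lemma}\label{lem-fourier}
For $r\in\Ua$ and $|\xi|\leq\pi$ we have
$\psi_r(\xi)\geq\frac15\sum_zr(z)\min(1,z^2\xi^2)$ and $\widehat r(\xi)\geq-0.39\,|r|_1$.
\end{lemma}

Each row sum of $Q$ lies between $\sum_{0\leq z<d}k(z)\geq1/2$ and $1$. With Parseval's identity, this gives
\begin{equation}\label{spec}
1/2\leq E_0\leq1\quad\mbox{and}\quad E_{d-1}\geq-0.39.
\end{equation}

\begin{lemma}\label{lem-test}
If $k=r+s$ with $r,s\in\Ua$, then
$E_0\geq|r|_1-5\gamma_r+|s|_1/16$ and $E_1\geq|r|_1-20\gamma_r$.
\end{lemma}

\begin{proof}
For $i=1,2$ let $v_i$ be the positive multiple of $1_S(x)\sin(i\alpha x)$ with $|v_i|_2=1$. Then
$|v_i-v_i(\cdot+1)|_2^2=2-2\cos(i\alpha)\leq i^2\alpha^2$. By the triangle inequality,
$$
\Gamma_i(z):=\sum_xv_i(x)v_i(x+z)=1-\tfrac12|v_i-v_i(\cdot+z)|_2^2\geq1-5i^2z^2/d^2 .
$$
Since $v_2$ is antisymmetric, it is orthogonal to $\varphi_0$. Hence, for $i=1,2$,
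$$
E_{i-1}\geq\sum_zk(z)\Gamma_i(z)\geq|r|_1-5i^2\gamma_r+\sum_zs(z)\Gamma_i(z).
$$
We have $\Gamma_1\geq0$ everywhere and $\Gamma_1\geq1/2$ on $\{|z|\leq d/4\}$. This set carries at least one eighth
of the mass of $s$. Finally,
$$
\sum_zs(z)\Gamma_2(z)=2\sum_{1\leq x,y<(d+1)/2}v_2(x)v_2(y)\,[s(x-y)-s(d+1-x-y)]\geq0,
$$
because $|x-y|\leq d+1-x-y$ in this sum.
\end{proof}

Taking $r=0$ and then $r=k$ gives
\begin{equation}\label{E1}
\Eb\geq E_1\geq\max(0,1-20\gamma),
\end{equation}
which contains the upper bound in (\ref{gap}).

\subsection{A splitting of the step law}

From now on we take
$$
h=12000\,\gamma/d,\qquad r=(k-h)_+,\qquad s=\min(k,h),\qquad a=|r|_1.
$$
Both $r$ and $s$ are in $\Ua$. We write $Q=R+F$, with $R(x,y)=r(y-x)$ and $F(x,y)=s(y-x)$ on $S$. Then
\begin{equation}\label{duhamel}
Q^m=R^m+\sum_{0\leq j<m}R^jFQ^{m-1-j}.
\end{equation}
If $r(z)>0$, then $k>h$ on $[-|z|,|z|]$, so $\gamma d^2\geq\frac23h|z|^3$. Thus $r$ is supported in $\{|z|\leq d/20\}$.

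Consider an integer $\ell$ and a number $E$ such that
\begin{equation}\label{param}
2\leq\ell\leq d/20,\qquad\max(E_1,2/5)\leq E\leq1,
\end{equation}
and put
$$
\nu=\psi_r(1/\ell),\qquad\kappa=\nu+|E-a|\leq3.
$$
On the support of $r$ we have $z^2/d^2\leq\min(1,z^2/\ell^2)/400$. Lemmas~\ref{lem-fourier} and~\ref{lem-test}
therefore give
\begin{equation}\label{key}
\gamma_r\leq\nu/80\quad\mbox{and}\quad a\leq E+\nu/4.
\end{equation}
So the mass of the peak can exceed the second eigenvalue only by a fraction of the rate $\nu$ at which the peak
spreads at scale $\ell$.

\begin{lemma}\label{lem-peak}
Assume (\ref{param}), and let $m$ be an integer with $1\leq m\leq\max(1,(25\kappa)^{-1})$, where $0^{-1}=\infty$.
For every function $g$ on $S$ we have $\|R^jg\|\leq CE^j\|g\|$ for $j\leq m$, and
$$
\|R^mg\|\leq E^m\Big[\Big(1-\frac{m\kappa}{10}\Big)\|g\|+C\sqrt{d/\ell}\;\|g\|_2\Big].
$$
\end{lemma}

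\begin{proof}
Since $m\kappa\leq3$, we have $(a/E)^j\leq e^{m\kappa/E}\leq C$ for $j\leq m$. This gives the first claim.

For the second, start from $|R^mg(x)|\leq\sum_zr^{*m}(z)|g(x+z)|$ and write $r^{*m}=w_1+w_2$ with
$$
w_1(z)=r^{*m}(z)\cos^2\frac{z}{2\ell},\qquad w_2(z)=r^{*m}(z)\sin^2\frac{z}{2\ell}.
$$
As $r^{*m}\in\Ua$, we have $w_2(z)\leq\frac{a^m}{2|z|+1}\cdot\frac{|z|}{2\ell}\leq a^m/\ell$. Also $|w_2|_1\leq a^m$,
so $|w_2|_2\leq a^m/\sqrt\ell$. By the Cauchy-Schwarz inequality, $w_2$ contributes at most $CE^m\sqrt{d/\ell}\,\|g\|_2$.

Next, $|w_1|_1=\frac12[a^m+(a-\nu)^m]=\frac12E^m[(1+x_1)^m+(1+x_2)^m]$, with $x_1=(a-E)/E$ and $x_2=x_1-\nu/E$.
We have $|x_i|\leq\kappa/E$. Considering separately $a\leq E$ and $E<a\leq E+\nu/4$, we get from (\ref{key})
$$
\frac{x_1+x_2}{2}=\frac{a-E-\nu/2}{E}\leq-\frac{\kappa}{5E}.
$$
This settles the case $m=1$. If $m\geq2$, then $m\kappa/E\leq1/10$ and $(1+x_i)^m\leq1+mx_i+m^2x_i^2$. Therefore
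$$
E^{-m}|w_1|_1\leq1-\frac{m\kappa}{5E}+\Big(\frac{m\kappa}{E}\Big)^2\leq1-\frac{m\kappa}{10},
$$
as required.
\end{proof}

\begin{lemma}\label{lem-flat}
Assume (\ref{param}). For every function $g$ on $S$,
$$
\|Fg\|\leq C\sqrt{d/\ell}\,\big(\|(Q-E)g\|_2+\kappa\|g\|_2\big)+2h\ell\,\|g\|.
$$
\end{lemma}

\begin{proof}
Fix $x\in S$ and an interval $I=\{y_0,\ldots,y_0+\ell\}\subset S$ containing $x$. The function
$\chi(y)=\frac2\ell\sin^2(\pi(y-y_0)/\ell)\,1_I(y)$ is a probability on $I$. Since $|s-s(\cdot+1)|_1=2s(0)\leq2h$,
the function $Fg$ is $2h\|g\|$-Lipschitz on $S$. Hence
$$
|Fg(x)|\leq\Big|\sum_y\chi(y)Fg(y)\Big|+2h\ell\|g\|.
$$
By the symmetry of $R$,
$$
\sum_y\chi\,Fg=\sum_y\chi\,(Q-E)g+(E-a)\sum_y\chi\,g+\sum_y(a\chi-r*\chi)\,g .
$$
We have $|\chi|_2\leq C\ell^{-1/2}$. Moreover $\chi$ is the restriction to $\ZZ$ of a function supported in
$[y_0,y_0+\ell]$ whose derivative is $C\ell^{-3}$-Lipschitz. Thus
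$$
|2\chi-\chi(\cdot+z)-\chi(\cdot-z)|_2\leq C\ell^{-1/2}\min(1,z^2/\ell^2).
$$
Summing against $r(z)/2$ and using lemma~\ref{lem-fourier}, we get $|a\chi-r*\chi|_2\leq C\nu\ell^{-1/2}$.
It remains to apply the Cauchy-Schwarz inequality to the three sums, recalling that $|g|_2=\sqrt d\,\|g\|_2$.
\end{proof}

We can now prove the central estimate.

\begin{prop}\label{prop-sup}
Let $E=\lambda E_0$. If $u(f\varphi_0)=0$, then $\|Q^nf\|\leq C\omega_nE^n\|f\|$ for all $n\geq0$.
\end{prop}

\begin{proof}
By (\ref{spec}) and (\ref{E1}), $E$ satisfies (\ref{param}) and $E\geq\max(1-20\gamma,2/5)\geq e^{-C\gamma}$. In particular
\begin{equation}\label{n0}
\min(\lambda,E_0)^{n_0}\geq E^{n_0}\geq c.
\end{equation}
Assume that $\|f\|\leq1$. On the orthogonal complement of $\varphi_0$, the spectrum of $Q$ lies in
$[-0.39,E]\subset[-0.975E,E]$. Hence
\begin{equation}\label{L2}
\|Q^if\|_2\leq E^i\quad\mbox{and}\quad\|(Q-E)Q^if\|_2\leq CE^i/(i+1).
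\end{equation}
Put $G_n=E^{-n}\|Q^nf\|$. For $n\leq n_0$ we have $G_n\leq C$, by (\ref{n0}). For $n\geq n_0$, the Cauchy-Schwarz
inequality gives $\|Q^nf\|\leq\sqrt A\,\|Q^{n-n_0}f\|_2$. So $G_n\leq C\sqrt{1+A}$ for all $n$.

It remains to prove that $G_n\leq K\sqrt{1+n\gamma}$. We argue by induction on $n$, with absolute constants
$\epsilon\leq1/20$ and $K$ to be chosen. The claim holds for $n\leq n_0$ if $K$ is large. Let $n>n_0$ and set
$$
t=1+n\gamma\leq2n\gamma,\qquad\ell=\lfloor\epsilon d/t\rfloor .
$$
If $\ell<2$, then (\ref{L2}) gives $G_n\leq\sqrt d\leq\sqrt{2t/\epsilon}$, which suffices when $K\geq\sqrt{2/\epsilon}$.
Otherwise (\ref{param}) holds, $d/\ell\leq2t/\epsilon$ and $h\ell\leq C\epsilon/n$. Take
$$
m=\max\big(1,\lfloor\min(n/2,(25\kappa)^{-1})\rfloor\big)\leq n/2 .
$$
For $n-m\leq i<n$, lemma~\ref{lem-flat}, (\ref{L2}) and the induction hypothesis yield
$$
E^{-i}\|FQ^if\|\leq C\sqrt{t/\epsilon}\,\Big(\frac1n+\kappa\Big)+\frac{C\epsilon}{n}\,K\sqrt t .
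$$
Apply (\ref{duhamel}) to $Q^{n-m}f$. By lemma~\ref{lem-peak} and the bound $m(1/n+\kappa)\leq4$, we find
\begin{equation}\label{rec}
G_n\leq\Big(1-\frac{m\kappa}{10}\Big)K\sqrt{1+(n-m)\gamma}+C\sqrt{t/\epsilon}+C\epsilon K\sqrt t,
\end{equation}
where $C$ depends on neither $\epsilon$ nor $K$.

If $n/2\leq(25\kappa)^{-1}$, then $m\geq n/3$ and $1+(n-m)\gamma\leq5t/6$. Otherwise $m\kappa\geq1/50$. In both cases
the first term of (\ref{rec}) is at most $(1-1/500)K\sqrt t$. We choose $\epsilon$ with $C\epsilon\leq1/1000$, and
then $K\geq1000\,C/\sqrt\epsilon$. This gives $G_n\leq K\sqrt t$.
\end{proof}

\subsection{Ground state estimates}

Call an interval of $S$ centred if its indicator is symmetric. By the trapezoid remark of section~\ref{sec-not}, $Q$
preserves the cone spanned by these indicators. Since $\varphi_0$ is a positive multiple of $\lim_nE_0^{-n}Q^n(1)$,
its superlevel sets are centred intervals. Let $B=\{\varphi_0\geq1/2\}$.

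\begin{prop}\label{prop-ground}
We have $|B|\geq cd$. On $S$ we have $c/d\leq\varphi_0\leq C$ and $Q^{n_0}(1)\leq C\varphi_0$.
\end{prop}

\begin{proof}
We begin with $\|\varphi_0\|\leq C$. Since $\|\varphi_0\|\leq\sqrt d$, we may assume that $d\geq40$. Take $E=E_0$ and
$\ell=\lfloor d/20\rfloor$ in (\ref{param}). By lemma~\ref{lem-test} and (\ref{key}),
$$
\gamma\leq\gamma_r+|s|_1\leq81\gamma_r+16(E_0-a)\leq C\kappa .
$$
Let $m=\max(1,\lfloor(25\kappa)^{-1}\rfloor)$, so that $m\kappa\geq1/50$ and $m\gamma\leq C$. We have
$\|F\varphi_0\|\leq hd\,u(\varphi_0)\leq C\gamma$. Applying (\ref{duhamel}) to $\varphi_0$ and using
lemma~\ref{lem-peak}, we obtain
$$
\|\varphi_0\|\leq(1-1/500)\|\varphi_0\|+C+Cm\gamma .
$$
Thus $\|\varphi_0\|\leq C$. Then $1=u(\varphi_0^2)\leq1/4+C|B|/d$ gives $|B|\geq cd$.

The remaining bounds are clear on $B$. By symmetry it is enough to consider $x<x_0:=\min B$. Let $\sigma$ be the exit
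time of the walk from $\{1,\ldots,x_0-1\}$, and let $p=\PP_x(X_\sigma\geq x_0)$. On $\{y\geq x_0\}$, the function
$y\mapsto\PP_x(X_\sigma=y)$ is a nonnegative combination of the functions $k(y-y')$ with $y'<x_0$. It is therefore
nonincreasing, and it vanishes for $y\geq x_0+d$. Hence $\PP_x(X_\sigma\in B)\geq p|B|/d$. Since
$\varphi_0(X_{n\wedge\sigma})$ is a supermartingale,
$$
\varphi_0(x)\geq\tfrac12\PP_x(X_\sigma\in B)\geq cp .
$$
Now $X_\sigma\leq2d$, so $1\leq x=\EE_x(X_\sigma)\leq2dp$. This proves $\varphi_0\geq c/d$.

For $y\geq0$ and $z\in\ZZ$ we have $(y+z)_+^2+(y-z)_+^2-2y^2\geq z^2$. So $(X_n)_+^2-\frac12\gamma d^2n$, stopped at
$\sigma$, is a submartingale. It follows that $\frac12\gamma d^2\,\EE_x(\sigma)\leq4d^2p$. Therefore
$$
Q^{n_0}(1)(x)\leq\PP_x(\sigma>n_0)+p\leq\gamma\,\EE_x(\sigma)+p\leq9p\leq C\varphi_0(x),
$$
which is the last claim.
\end{proof}

\subsection{Quantitative stability estimates}

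\begin{proof}[Proof of theorem~\ref{th-main}]
We first prove the lower bound in (\ref{gap}). Let $I$ be an interval with $B\subset I\subset S$, let $N=|I|$, and
write $f_I$ for the average of $f$ on $I$. We claim that
\begin{equation}\label{poincare}
c\,\gamma\sum_{x\in I}(f(x)-f_B)^2\leq\sum_{x,y\in I}k(x-y)(f(x)-f(y))^2 .
\end{equation}
Since $|B|\geq cd$, we have $N(f_I-f_B)^2\leq C\sum_I(f-f_I)^2$. So we may replace $f_B$ by $f_I$, and we may
assume that $N\geq2$.

Extend $f|_I$ by reflection to a cycle of length $2N$, and let $k'=k\,1_{\{|z|<N\}}$. The folding map from the cycle
onto $I$ is two-to-one and does not increase distances. Hence $\sum_{x,z}k'(z)(f(x+z)-f(x))^2$, computed on the cycle,
is at most four times the right side of (\ref{poincare}). The nonzero frequencies of the cycle satisfy
$\pi/N\leq|\xi|\leq\pi$. For these, lemma~\ref{lem-fourier} and the monotonicity of $k$ give
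$$
\psi_{k'}(\xi)\geq\frac1{5d^2}\sum_{|z|<N}z^2k(z)\geq\frac{\gamma}{5}\;
\frac{\sum_{|z|<N}z^2}{\sum_{|z|<d}z^2}\geq c\gamma .
$$
Parseval's identity now yields (\ref{poincare}).

Apply (\ref{poincare}) to $f=\varphi_1/\varphi_0$ and $I=\{\varphi_0^2\geq t\}$, and integrate over $0<t\leq1/4$.
We have $\min(\varphi_0^2,1/4)\geq c\varphi_0^2$ and
$\min(\varphi_0(x)^2,\varphi_0(y)^2)\leq\varphi_0(x)\varphi_0(y)$. Therefore
$$
c\,\gamma\sum_{x\in S}(\varphi_1(x)-f_B\varphi_0(x))^2\leq
\sum_{x,y\in S}k(x-y)\varphi_0(x)\varphi_0(y)(f(x)-f(y))^2=2d(E_0-E_1).
$$
The sum on the left is at least $d$. So $1-\Eb\geq E_0-E_1\geq c\gamma$.

We turn to (\ref{main}). Proposition~\ref{prop-ground} and (\ref{n0}) give, for all $n$,
\begin{equation}\label{surv}
c\,E_0^n\varphi_0\leq Q^n(1)\leq CE_0^n,\quad\mbox{hence}\quad\rho(Q^n(1))\leq Cd.
\end{equation}
By (\ref{basic}), it is enough to bound $\beta(P_n)$ and $\beta(M_\varphi^n)$. By (\ref{n0}), we may assume that
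$n\geq n_0$. If $u(f\varphi_0)=0$, propositions~\ref{prop-sup} and~\ref{prop-ground} give the pointwise estimate
\begin{equation}\label{point}
|Q^nf|\leq Q^{n_0}(1)\,\|Q^{n-n_0}f\|\leq C\omega_n\lambda^n\,\|f\|\;E_0^n\varphi_0 .
\end{equation}
Let $0\leq g\leq1$. Taking $f=g-\qs(g)$ in (\ref{point}) and using (\ref{surv}), we find
$\|P_ng-\qs(g)\|\leq C\omega_n\lambda^n$. Taking $f=\varphi_0\,(g-\qs_\varphi(g))$, we find
$\|M_\varphi^ng-\qs_\varphi(g)\|\leq C\omega_n\lambda^n$.
\end{proof}

\section{Sharpness analysis}\label{sec-sharp}

\subsection{A model built on the Hilbert matrix}\label{sec-hilbert}

\begin{proof}[Proof of theorem~\ref{th-half}]
Let $d=2D$ be large, let $a=2\pi d$, and let $g(j)=j^{-1}1_{\{j\leq D\}}$. We take $k$ proportional to
$$
a\,1_{\{z=0\}}+1-g(d+1-|z|)\quad\mbox{for }|z|<d,
$$
and zero elsewhere. This law is in $\Ua$. Its normalization plays no role, so we work with
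$$
Q=a\,\mathrm{Id}+J-W,\qquad J(x,y)=1,\qquad W(x,y)=g(d+1-|x-y|).
$$
Label each half of $S$ by the distance to its barrier. Then $W$ has zero diagonal blocks, and both off-diagonal blocks
equal $H=(g(x+y))_{1\leq x,y\leq D}$. By Hilbert's inequality, the matrix $(1/(x+y))_{x,y\geq1}$ has $\ell^2$ norm at
most $\pi$, and hence so has $W$. Thus $|E_0-a-d|\leq\pi$ and $|E_1-a|\leq\pi$. In particular
$\Eb\to2\pi/(2\pi+1)>4/5$, and $\lambda E_0=E_1\leq a+\pi$ for large $d$.

The entries of $J-W$ lie in $[1/2,1]$. So $\rho(\varphi_0)\leq2$ and $Q^n(1)\leq2E_0^n$. On antisymmetric functions,
restricted to the left half, $Q$ acts as the nonnegative matrix $a+H$. Testing the rows $1$ and $d$ against $\sg$ gives
\begin{equation}\label{low}
\min\{\beta(M_\varphi^n),\beta(P_n)\}\geq\min\{M_\varphi^n(\sg)(1),P_n(\sg)(1)\}
\geq\frac{\lambda^n}{2}\,\frac{(a+H)^n(1)(1)}{(a+\pi)^n}.
\end{equation}

Fix $\epsilon\in(0,1/2)$. Put $\Lambda=\log(D/2)$, $j=\lceil\Lambda^2\rceil$ and $y_0=e^{\epsilon\Lambda}$.
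Comparing sums with integrals, we have
$$
H^j(1)(1)\geq\int_{[1,D/2]^j}\prod_{i=1}^j\frac{dy_i}{y_{i-1}+y_i}.
$$
Under the substitution $y_i=e^{z_i}$,
$$
\frac{dy_i}{y_{i-1}+y_i}=\pi\,e^{(z_i-z_{i-1})/2}\,\frac{dz_i}{2\pi\cosh((z_i-z_{i-1})/2)}.
$$
Let $Z_i$ be the random walk started at $\epsilon\Lambda$ whose steps have density $(2\pi\cosh(z/2))^{-1}$. The steps
are centred and have finite variance. By Donsker's theorem, for large $d$ the walk has probability at least
$c_\epsilon>0$ of staying in $[0,\Lambda]$ up to time $j$ and ending above $(1-\epsilon)\Lambda$. Hence
$$
H^j(1)(1)\geq\pi^j\,\EE\big(e^{(Z_j-Z_0)/2}\,;\,0\leq Z_i\leq\Lambda\mbox{ for all }i\leq j\big)
\geq c_\epsilon\,\pi^j(D/2)^{1/2-\epsilon}.
$$
Take $n=j(2d+1)$. The binomial law with parameters $n$ and $\pi/(a+\pi)=1/(2d+1)$ has mode $j$ and variance at most $j$.
Its mass at $j$ is therefore at least $c/\sqrt j$. Keeping one term of the binomial expansion, we get
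$$
\frac{(a+H)^n(1)(1)}{(a+\pi)^n}\geq\binom nj\frac{a^{n-j}H^j(1)(1)}{(a+\pi)^n}
\geq c_\epsilon'\,\frac{d^{1/2-\epsilon}}{\log d}.
$$
On the other hand, $1+n\gamma\leq Cd\log^2d$. We choose $\epsilon<1/2-p$ and let $d\to\infty$ in (\ref{low}).
\end{proof}

\subsection{The nearest neighbour model}\label{sec-nn}

For the model (\ref{nn}) and $1\leq i\leq d$, we have the classical formulae
$$
e_i:=(2+\theta)E_{i-1}=\theta+2c_i\quad\mbox{with}\quad c_i=\cos(i\alpha),\qquad
\varphi_{i-1}(x)=\sqrt{\frac{2d}{d+1}}\,\sin(i\alpha x).
$$
We shall use the inequality
\begin{equation}\label{incr}
e_i-e_{i+1}=4\sin((i+\tfrac12)\alpha)\sin(\alpha/2)\geq e_1-e_2\qquad(1\leq i<d).
\end{equation}
The second difference operator $(2+\theta)(Q-\mathrm{Id})$ commutes with $Q$ and maps $1$ to a nonpositive function.
So $Q^n(1)$ is concave on $\{0,\ldots,d+1\}$. It is also symmetric and vanishes at both ends, whence
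\begin{equation}\label{rho}
\rho(Q^n(1))\leq(d+1)/2 .
\end{equation}

\begin{proof}[Proof of (\ref{nn-all})]
By (\ref{basic}) and (\ref{rho}), the third bound follows from the second. For the first two we may assume that
$q:=\lambda_\theta^n\leq1/4$. We have
$$
\eta_0Q^n=E_0^n\,\eta_0(\varphi_0)\,(\varphi_0+\zeta)\,u\quad\mbox{with}\quad
\zeta=\sum_{i=2}^d\Big(\frac{e_i}{e_1}\Big)^n\frac{\eta_0(\varphi_{i-1})}{\eta_0(\varphi_0)}\,\varphi_{i-1}.
$$
Let $j=\min(i,d+1-i)$. Then $|\varphi_{i-1}|\leq j\varphi_0$. If $j\geq2$, then (\ref{incr}) and Bernoulli's inequality give
$$
|e_i|/e_1\leq e_j/e_1\leq1-(j-1)(1-e_2/e_1)\leq\lambda_\theta^{\,j-1}.
$$
The value $j=1$ occurs only for $i=d$. Therefore
$$
\|\zeta\|_2^2\leq q^2+2\sum_{j\geq2}j^2q^{2(j-1)}\leq q^2\Big(1+2\sum_{j\geq2}j^216^{2-j}\Big)\leq10.3\,q^2 .
$$
For $\eta_0=\delta_x$ we have $\delta_xM_\varphi^n-\qs_\varphi=\varphi_0\zeta u$. So $\beta(M_\varphi^n)\leq\sqrt{10.3}\,q\leq4q$.
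Next, $u(\varphi_0^4)=3d/(2d+2)\leq3/2$, and H\"older's inequality gives $u(\varphi_0)^2\geq2/3$. Hence
$\|\eta_n-\qs\|_{\tv}\leq u(|\zeta|)/u(\varphi_0)\leq\sqrt{15.45}\,q\leq4q$.
\end{proof}

\begin{proof}[Proof of (\ref{nn-sharp}) and (\ref{nn-lip})]
Let $\theta\geq2$, so that all the $e_i$ are positive. A nonnegative matrix is called $\mathrm{TP}_2$ if its $2\times2$
minors are nonnegative. This property is stable under products and under positive scalings of rows and columns. For a
tridiagonal matrix only the consecutive principal minors need to be checked. So $Q$ is $\mathrm{TP}_2$, and so are
$M_\varphi^n$ and $P_n$.

The rows of a $\mathrm{TP}_2$ Markov matrix increase in the likelihood ratio order, hence stochastically. The difference
of two rows changes sign at most once, so their distance is the largest gap between their distribution functions. This
distance is therefore maximal for the rows $1$ and $d$. By symmetry, for these two rows the change of sign occurs at the
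centre. Thus
$$
\beta(M_\varphi^n)=M_\varphi^n(\sg)(1)\quad\mbox{and}\quad\beta(P_n)=P_n(\sg)(1).
$$

\emph{The Doob process.} On antisymmetric functions, $Q$ acts as the matrix
$$
Q_-(x,y)=Q(x,y)-Q(x,d+1-y)\quad\mbox{on}\quad S_-=\{x\in S:2x<d+1\}.
$$
This matrix is nonnegative, symmetric and tridiagonal. It is $\mathrm{TP}_2$ because $\theta(\theta-1)\geq1$.
Since $\varphi_1>0$ on $S_-$, the formula $M_-(x,y)=Q_-(x,y)\varphi_1(y)/(E_1\varphi_1(x))$ defines an ergodic and
stochastically monotone Markov matrix. Its invariant law is proportional to $\varphi_1^2$, and
$$
\Eb^{\,-n}\beta(M_\varphi^n)=\frac{\varphi_1(1)}{\varphi_0(1)}\,M_-^n(\varphi_0/\varphi_1)(1).
$$
The laws $\delta_1M_-^n$ increase stochastically with $n$, since $1$ is the smallest state. The function
$\varphi_0/\varphi_1=1/(2\cos(\alpha x))$ increases on $S_-$. So the right side is nondecreasing in $n$, and its limit is $b_1$.

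\emph{The conditioned kernel.} Summing the sines in the spectral decomposition of $Q^n(1,\cdot)$ against $\sg$ and against
$1$, we obtain
$$
\beta(P_n)=\frac{\sum_{1\leq j<(d+1)/2}a_j\,e_{2j}^n}{\sum_{1\leq j\leq d,\ j\ \mathrm{odd}}(1+c_j)\,e_j^n}
\quad\mbox{with}\quad
a_j=\begin{cases}2c_j(c_j-(-1)^j)&\mbox{for even }d,\\ 2c_j^2(1-(-1)^j)&\mbox{for odd }d.\end{cases}
$$
In the numerator $0<c_j\leq c_1$, and $a_j\leq0$ for even $j$. For odd $j$, the ratio $a_j/(1+c_j)$ equals $2c_j$ or
$4c_j^2/(1+c_j)$. It is thus at most $b_2$, with equality at $j=1$. Furthermore $e_{2j}/e_j=\phi(c_j)$, where
$$
\phi(x)=2x-\theta+\frac{\theta^2+\theta-2}{\theta+2x}.
$$
This function is convex on $[0,c_1]$. We have $\phi(0)\leq\phi(c_1)$, because $2c_1\theta\geq\theta-2$. Hence
$e_{2j}/e_j\leq\phi(c_1)=\Eb$. A term by term comparison gives $\beta(P_n)\leq b_2\Eb^{\,n}$. The terms $j=1$ dominate
as $n\to\infty$, so $\Eb^{\,-n}\beta(P_n)\to b_2$.

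\emph{The Hilbert metric.} We use Birkhoff's formula (\cite{birkhoff}, \cite[Chapter 3]{seneta}). For a nonnegative
matrix $U$ without zero rows or columns, the Lipschitz constant of $\mu\mapsto\mu U/\mu U(1)$ for $\Ha$ is
$(1-\sqrt\Delta)/(1+\sqrt\Delta)$. Here $\Delta=0$ if $U$ has a zero entry, and otherwise
$$
\Delta=\min_{x,x',y,y'}\frac{U(x,y')U(x',y)}{U(x,y)U(x',y')}.
$$
The matrix $U=Q^n$ has a zero entry exactly when $Q^n(1,d)=0$. If it has none, the minimum is attained at the corners,
by the $\mathrm{TP}_2$ property. In both cases $\sqrt\Delta=Q^n(1,d)/Q^n(1,1)$. So
$$
\tau_n=\frac{Q^n(1,1)-Q^n(1,d)}{Q^n(1,1)+Q^n(1,d)}
=\frac{\sum_{i\ \mathrm{even}}\sin^2(i\alpha)\,e_i^n}{\sum_{i\ \mathrm{odd}}\sin^2(i\alpha)\,e_i^n},
$$
with $1\leq i\leq d$ in both sums. We pair each even $i$ with $i-1$. By (\ref{incr}), $e_i/e_{i-1}\leq e_2/e_1$. Also
$0<\sin(i\alpha)\leq2c_1\sin((i-1)\alpha)$. Hence $\tau_n\leq b_3\Eb^{\,n}$, and the leading terms show that
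$\Eb^{\,-n}\tau_n\to b_3$.

\emph{The total variation Lipschitz constant.} The upper bound in (\ref{nn-lip}) follows from (\ref{basic}) and (\ref{rho}).
For the lower bound let $x=\lceil(d+1)/2\rceil$. Then $P_n(\sg)(x)\leq0$, because $Q_-$ is nonnegative. Take
$\eta_0=\delta_1$ and $\eta_0'=(1-\epsilon)\delta_1+\epsilon\delta_x$, and let $\epsilon\to0$. We find
$$
L_n\geq\frac{Q^n(1)(x)}{Q^n(1)(1)}\,\|\delta_1P_n-\delta_xP_n\|_{\tv}\geq\frac{Q^n(1)(x)}{Q^n(1)(1)}\;\frac{\beta(P_n)}{2}.
$$
As $n\to\infty$, the first factor tends to $\sin(\alpha x)/\sin\alpha\geq\cos(\alpha/2)/\sin\alpha\geq(d+1)/\pi$.
\end{proof}

\appendix
\section*{Appendix}

\subsection*{Proof of lemma~\ref{lem-fourier}}

By linearity we may take $r=1_{[-j,j]}$, with $j\geq1$ and $0<\xi\leq\pi$. Then
$\widehat r(\xi)=\sin((2j+1)\xi/2)/\sin(\xi/2)$. If $j\xi\leq\pi$, we have $1-\cos(z\xi)\geq2z^2\xi^2/\pi^2$ for $|z|\leq j$.
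If $j\xi>\pi$, we have $|\widehat r(\xi)|\leq\pi/\xi<j$, so $\psi_r(\xi)\geq|r|_1/2$. This proves the first inequality.

If $\widehat r(\xi)<0$, then $\xi/2>\pi/(2j+1)$. In this case
$$
\frac{|\widehat r(\xi)|}{|r|_1}\leq\frac{1}{(2j+1)\sin(\pi/(2j+1))}\leq\frac{1}{3\sin(\pi/3)}<0.39,
$$
which is the second inequality. \qed

\subsection*{Proof of proposition~\ref{prop-A}}

Suppose that $k$ is log-concave. Log-concavity is preserved by restriction to an interval and by
convolution~\cite{karlin}. So $p=k_d^{*2n_0}$ is log-concave, and its variance is $2n_0\gamma d^2\geq d^2$. Let $\ell$ be
the least positive integer with $p(\ell)\leq p(0)/2$. Then $\ell\leq2/p(0)$, and $p(z)\leq p(0)2^{-|z|/\ell}$ for
$|z|\geq\ell$. Hence $d^2\leq Cp(0)\ell^3\leq C/p(0)^2$, that is, $A\leq C$.

Suppose now that the condition on $V$ holds. For $1/d\leq|\xi|\leq\pi$ put $\ell=\max(2,\lceil1/|\xi|\rceil)\leq d$.
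Then $|z\xi|\leq\pi$ for $|z|<\ell$, and therefore
$$
\psi_{k_d}(\xi)\geq c\,\xi^2\gamma d^2\,\frac{V(\ell)}{V(d)}\geq\frac{c}{K_0}\,\gamma\,(d|\xi|)^\delta .
$$
Since $\widehat{k_d}\geq-0.39$, we have $|\widehat{k_d}|\leq\exp(-\psi_{k_d}/3)$. Fourier inversion gives
$$
A=\frac d{2\pi}\int_{-\pi}^{\pi}\widehat{k_d}(\xi)^{2n_0}\,d\xi\leq1+\int_1^\infty e^{-c\,t^\delta/K_0}\,dt,
$$
and the right side depends only on $(K_0,\delta)$. \qed

\end{document}
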